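# The Optimal Margin of Soft Attention on Bracket Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn (2020) showed that a soft-attention transformer with bounded positional embeddings and Lipschitz position-wise maps separates well-bracketed inputs of length $n$ from other inputs by a margin of at most $O(1/n)$. We determine how far this bound can be improved. For unmasked dot-product attention with queries and keys of fixed dimension $d\ge2$, the best margin on 1DYCK and 2DYCK is
$$\exp\Big(-\Theta\big((n\log^d n)^{1/(d+1)}\big)\Big).$$
Any fixed number of additional layers or heads affects only the hidden constant. The same margin is optimal for the regular language of unnested brackets. There a three-layer ReLU transformer attains it, while our construction for the Dyck languages uses general Lipschitz maps. These results come from a trade-off between numerical precision and the size of attention scores. We determine this trade-off up to constant factors for unnested brackets at precision at least $\log n$, and for the Dyck languages at precision at least $n^{\varepsilon}$.

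## 1 Introduction

Matching brackets is the standard formal test of whether a sequence model can handle hierarchical structure. Hahn (2020) proved that hard attention fails this test. For soft attention his conclusion is weaker. With bounded embeddings and Lipschitz position-wise maps, one input symbol moves the output by $O(1/n)$. Such a model might classify every string correctly, but its *margin*, the distance of its output from the decision threshold, must tend to zero.

The rate matters. A margin of $1/\mathrm{poly}(n)$ can be resolved with $O(\log n)$ digits, and Chiang and Cholak (2022) attained such a margin for PARITY. The $O(1/n)$ bound does not tell us whether brackets are any harder.

We show that they are much harder, and we find the rate. Let $d\ge2$ be the dimension of the queries and keys, and put
$$\varphi_d(n)=(n\log^d n)^{1/(d+1)}.$$
Under Hahn's assumptions, every unmasked dot-product transformer for 1DYCK or 2DYCK has margin $\exp(-\Omega(\varphi_d(n)))$ at the lengths where these languages have members. Conversely, a single transformer with Lipschitz position-wise maps attains margin $\exp(-O(\varphi_d(n)))$. The same rate is optimal for strings such as `()[][]()`, which have no nesting. For these, ReLU networks suffice as position-wise maps.

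The lower bound also covers models whose attention scores grow with $n$. For example, with fixed depth, head count and value dimension, a model that tolerates inverse-polynomial numerical error needs scores of size $n^{2/(d-1)}$, up to logarithmic factors. To our knowledge, these are the first tight bounds on margin or precision for bracket languages that hold at every constant depth.

Section 2 reviews related work, and Sections 3 and 4 define the models and languages. Section 5 proves the lower bounds and Section 6 gives the constructions. Section 7 discusses their scope.

## 2 Related Work

**Prior Work on Soft Attention.** Chiang and Cholak (2022) recognize PARITY with bounded, length-dependent positional embeddings. Yao et al. (2021) handle Dyck languages using layer normalization and a positional feature that grows with $n$. Yang et al. (2024) simulate hard attention using large scores. They also make explicit the assumptions behind Hahn's lemma, which we adopt. Hahn and Rofin (2024) extend the sensitivity argument to layer normalization.

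**Communication Bounds for Transformers.** Sanford et al. (2023) and Bhattamishra et al. (2024) derive one-layer lower bounds from communication complexity. Closest to our question, Chakrabarti et al. (2026) find the precision that one layer needs to test equality. We share their device of packing many bits into one value. Huang et al. (2025) give a communication bound for deep causal models with restricted positional information. L. Chen et al. (2024) prove lower bounds for deep decoders, and show that polynomial lower bounds for unrestricted encoders would yield new circuit lower bounds. We avoid that barrier by making the size of the scores a parameter.

**Approximating Attention.** Summarizing an exponential kernel by Taylor coefficients goes back to Greengard and Strain (1991). Alman and Song (2023) use polynomial approximation for attention, and Gupta et al. (2025) combine it with discarding keys of negligible weight. Liberty et al. (2026) and J. Chen et al. (2026) study the space needed to summarize one head. Our Summary Lemma is a tool of this kind, proved here in a form that loses no logarithmic factors. Its counting step uses the parametrization of Minty (1962), and its exponent $(d-1)/2$ is familiar from polytope approximation (Dudley, 1974).

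**Simulating Parallel Algorithms.** Sanford et al. (2024) run parallel algorithms on transformers of growing width. We do so at constant width, storing messages in the digits of real numbers. Checking brackets level by level is a classical idea (Barrington and Corbett, 1989).

## 3 Self-Attention

An input $x_1\dots x_n$ consists of a word followed by an end-of-sequence symbol $x_n$. The initial activation $y_i$ depends on $x_i$ and on positional information. There are $L$ layers with $H$ heads each. A head computes from $y_i$ a query $q_i\in\mathbb R^d$, a key $k_i\in\mathbb R^d$ and a value $v_i\in[-1,1]^m$, and returns
$$b_i=\frac{\sum_{j}e^{q_i\cdot k_j}\,v_j}{\sum_{j}e^{q_i\cdot k_j}}.\tag{1}$$
The numbers $q_i\cdot k_j$ are the **scores**. A position-wise map computes the next activation from $y_i$ and the head outputs at $i$. Finally, a real output is computed from the last activation at position $n$, and its sign gives the decision.

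Unless stated otherwise, attention is unmasked, and all maps other than (1) are arbitrary and may depend on $n$. We fix $d\ge2$, and hidden constants may depend on it. Logarithms are natural.

**Bounded Transformers.** A **bounded transformer** is one model for all lengths, with three properties:

- The initial activation concatenates an embedding of $x_i$ with the $i$-th term of a bounded sequence of positional embeddings.
- Queries, keys, values and the output are linear functions of the activations.
- The position-wise maps are Lipschitz.

This is the setting of Lemma 5 of Hahn (2020), with dot-product attention. The values are then bounded, so we may rescale them into $[-1,1]^m$. The model has **margin** $\gamma(n)>0$ on a language if, at length $n$, its output is at least $\gamma(n)$ on members and at most $-\gamma(n)$ on nonmembers. A **ReLU transformer** has ReLU networks as its position-wise maps.

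**Formalizing Precision.** A **$p$-run** is a computation in which each coordinate of each head output may be altered by at most $e^{-p}$. A transformer **$(p,B)$-recognizes** a language at length $n$ if every $p$-run on every input of that length gives the right answer and has all scores in $[-B,B]$. We call $p$ the precision. Our results are governed by the quantity
$$W(p,B)=p\left(\frac{p}{\log(2+p/B)}\right)^{d}\left(1+\frac Bp\right)^{(d-1)/2}.$$

## 4 Regular and Context-Free Bracket Languages

**1DYCK and 2DYCK** consist of the well-bracketed words over one and two types of brackets, respectively.

**PAIRS** consists of the concatenations of the blocks `()` and `[]`. It is the part of 2DYCK without nesting, and it is a star-free regular language.

Words in these languages have even length. Because of the end-of-sequence symbol, our lower bounds therefore concern odd $n$.

## 5 Lower Bounds for Soft Attention

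**Theorem 1.** *Let $n$ be odd and sufficiently large, let $p\ge\log n$, and let $1\le B\le n^2$. If a transformer $(p,B)$-recognizes PAIRS, 1DYCK or 2DYCK at length $n$, then*
$$LHm\cdot W(p,B)=\Omega(n).$$
*For 2DYCK this also holds with causal masking.*

We first draw two consequences.

**Corollary 2.** *For each of the three languages and all large odd $n$:*

*(a) Every bounded transformer that recognizes the language has margin at most $\exp(-\Omega(\varphi_d(n)))$, with a constant depending on the model. This remains true if the positional embeddings depend on $n$, provided they stay bounded.*

*(b) If $L,H,m$ are fixed and $p=O(\log n)$, then $(p,B)$-recognition requires*
$$B=\Omega\Big(\log n\cdot\big(n/\log^{d+1}n\big)^{2/(d-1)}\Big).$$

*Proof.* For (a), head outputs are averages of values. So in runs with alterations at most 1, all activations lie in a bounded set independent of $n$, and $B=O(1)$. We also have
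$$\|\mathrm{softmax}(a)-\mathrm{softmax}(a')\|_1\le2\|a-a'\|_\infty.$$
Hence each layer is Lipschitz on that set in the norm $\max_i\|y_i\|$, uniformly in $n$. A $p$-run thus changes the output by at most $Ce^{-p}$ for some constant $C$.

Apply Theorem 1 with $p=\max(\log n,\log(2C/\gamma(n)))$. It gives $p^{d+1}/\log^d p=\Omega(n)$, so $p=\Omega(\varphi_d(n))$. Since $\varphi_d(n)$ grows faster than $\log n$, (a) follows.

Part (b) is immediate if $B>n^2$. Otherwise, raise $p$ to $\log n$ and $B$ to 1 if necessary. The theorem then gives $\log^{d+1}n\cdot(1+B/p)^{(d-1)/2}=\Omega(n)$. ∎

**Discussion.** Under the assumptions of (a), PARITY admits an inverse-polynomial margin (Chiang and Cholak, 2022). Measured by margin, it is therefore far easier than PAIRS. By (b), multiplying bounded scores by $\log n$ does not close this gap.

**Proof Idea of the Theorem.** We divide the positions between two parties, Alice and Bob. To evaluate a head at all of his positions, Bob needs only an approximation of Alice's contribution to (1) as a function of the query. This function has a short description. The three factors of $W$ count the digits in a Taylor coefficient, the coefficients in an expansion, and the expansions needed.

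**Lemma 3 (Summary Lemma).** *Let $n,p,B$ be as in Theorem 1. Given at most $n$ pairs $(k_j,v_j)\in[-1,1]^d\times[-1,1]^m$, put*
$$Z(q)=\sum_je^{q\cdot k_j},\qquad S(q)=\sum_je^{q\cdot k_j}v_j.$$
*The pairs have a summary of $O(mW(p,B))$ bits that determines $Z(q)$ and each coordinate of $S(q)$ to within $e^{-2p}Z(q)$, for every $q\in[-B,B]^d$.*

*Proof of Theorem 1.* Fix a division of the positions in which Bob holds position $n$. We describe a deterministic protocol. After each layer, both parties know their own activations in a common $p$-run.

Consider a head in the next layer. The inputs consistent with the messages from earlier layers form a product set $\mathcal X\times\mathcal Y$. Let $\mathcal K$ be the finite set of keys that Alice can have on $\mathcal X$, and let $\mathcal Q$ be the set of queries that Bob can have on $\mathcal Y$. Both parties know these sets. Any $k\in\mathcal K$ and $q\in\mathcal Q$ occur together in some $p$-run, so $|q\cdot k|\le B$.

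The parties agree on a basis of the span of $\mathcal K$, chosen from $\mathcal K$ to have maximum volume. By Cramer's rule, every key has coordinates in $[-1,1]$ in this basis. They represent each query by its inner products with the basis vectors, which lie in $[-B,B]$. This preserves the scores. After padding with zero coordinates, Lemma 3 applies.

Alice sends her summary, and Bob adds the exact contribution of his own positions. He obtains each of his head outputs with error at most $2e^{-2p}/(1-e^{-2p})\le e^{-p}$. The same is done in the other direction, which extends the $p$-run by one layer. At the end Bob announces the answer. The protocol uses $O(LHm\,W(p,B))$ bits.

We now use fooling sets (Kushilevitz and Nisan, 1997). If two accepted inputs have the same transcript, then both inputs obtained by exchanging Bob's parts are accepted too. Write $n=2N+1$.

- For 2DYCK, Alice holds $N$ opening brackets and Bob holds the $N$ closing brackets that follow. The $2^N$ accepted inputs of this form need distinct transcripts. Under causal masking the same protocol works, with only Alice sending summaries.
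- For PAIRS, Alice holds the odd positions below $n$. Again there are $2^N$ distinct transcripts.
- For 1DYCK, use $\lfloor N/3\rfloor$ six-symbol blocks $\texttt{(}\,a\,b\,\bar a\,\bar b\,\texttt{)}$, padded with copies of `()`. A bar denotes the opposite bracket, and Alice holds $a$ and $\bar a$. The word is well-bracketed exactly when no block has $a=b=\texttt{)}$. So the $2^{\lfloor N/3\rfloor}$ words with $b=\bar a$ in every block need distinct transcripts.

In each case the protocol needs $\Omega(n)$ bits. ∎

### 5.1 Proving the Summary Lemma

Append a coordinate 1 to each value, so that it suffices to approximate $S$. Round the keys toward zero to $O(p)$ binary places. Since $B\le e^{2p}$, this can be done while changing every weight $e^{q\cdot k_j}$ by a factor within $1\pm e^{-3p}$. From now on we use the rounded keys. Put $P=4p$ and $A=4d\min(B,P)$.

**Stage 1: Summarizing one piece.** A *piece* is a set $J$ of indices, together with a set of queries, on which
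$$q\cdot k_j=q\cdot k_{j_0}+\xi(q)\cdot\eta_j,\qquad \eta_j\in[-1,1]^d,\qquad\|\xi(q)\|_1\le A.\tag{2}$$
Here $j_0\in J$ is fixed. We store $k_{j_0}$ and the moments $\sum_{j\in J}v_j\eta_j^{\mu}$ for all multi-indices $\mu$ of degree less than
$$r=\lceil Cp/\log(2+p/B)\rceil,$$
where $C$ is a large constant. In every piece used below, the map $\xi$ is described by $O(p)$ further bits.

Truncating the series of $e^{\xi\cdot\eta_j}$ at this degree causes an error of at most $e^A(eA/r)^r$. Let $t=P/\min(B,P)$, so that $t\ge\max(1,p/B)$. For large $C$,
$$\frac r{eA}\ge\frac{Ct}{16de\log(2+t)}\ge\sqrt{2+t}.$$
The error is therefore at most $e^{16dp-Cp/2}\le e^{-5p}$.

Rounding errors in the moments are multiplied by at most $\sum_\mu|\xi^\mu|/\mu!\le e^A$. Each moment has magnitude at most $n\le e^p$, so $O(p)$ bits per coordinate suffice. As $e^{q\cdot k_{j_0}}\le Z(q)$, we recover the contribution of $J$ to within $|J|e^{-4p}Z(q)$ from $O(mpr^d)$ bits.

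The queries with $\|q\|_\infty\le\min(B,P)$ form one piece with all indices: take $\xi=2q$ and $\eta_j=(k_j-k_{j_0})/2$. This proves the lemma if $B\le P$. Assume now that $B>P$.

**Stage 2: Cutting into pieces.** Classify each remaining query by the index and sign of a coordinate of largest magnitude, and by the number $\lambda\in\{P,2P,4P,\dots\}$ with $\lambda\le\|q\|_\infty<2\lambda$. After permuting and reflecting coordinates, the queries in one class have the form
$$q=q_d\,(u,1),\qquad\lambda\le q_d<2\lambda,\qquad u\in[-1,1]^{d-1}.$$

Write $k_j=(w_j,h_j)$ with $h_j\in\mathbb R$, and put $\delta=\sqrt{P/\lambda}\le1$. Call $j$ *relevant* to $u\in[-1,1]^{d-1}$ if
$$u\cdot w_j+h_j\ge\max_i\,(u\cdot w_i+h_i)-\delta^2.\tag{3}$$
An index that is not relevant to $u$ has weight at most $e^{-4p}Z(q)$.

Tile $\mathbb R^{d-1}$ by a grid of half-open cubes of side $\delta$. For cubes $U,V$, let $J(U,V)$ consist of the indices $j$ that have $w_j\in V$ and are relevant to some point of $U$. For fixed $U$, these sets are disjoint and contain every index relevant to a point of $U$.

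Suppose $J(U,V)$ is nonempty. Choose $j_0$ in it and a corner $u_0$ of $U$, and set
$$\sigma_j=u_0\cdot(w_j-w_{j_0})+h_j-h_{j_0}.$$
For $u\in U$ and $j\in J(U,V)$ we have $|(u-u_0)\cdot(w_j-w_{j_0})|\le(d-1)\delta^2$. So (3) for $j$ gives $\sigma_j\ge-d\delta^2$, and (3) for $j_0$ gives $\sigma_j\le d\delta^2$. Hence (2) holds for the queries with $u\in U$, where
$$\eta_j=\Big(\frac{w_j-w_{j_0}}\delta,\ \frac{\sigma_j}{d\delta^2}\Big),\qquad\xi(q)=q_d\big(\delta(u-u_0),\ d\delta^2\big).$$
Indeed, $\|\xi(q)\|_1\le2\lambda(2d-1)\delta^2\le A$.

We store all these pieces, each labelled by its class and its cube $U$. To answer a query, we add the estimates from the pieces with its label. Every index, whether estimated or omitted, contributes an error of at most $e^{-4p}Z(q)$. Including the rounding of the keys, the total error is $O(e^{-3p})Z(q)$. This is small enough for large $n$.

**Stage 3: Counting the pieces.** Fix a class. If $j$ is relevant to $u$ and $j'$ is relevant to $u'$, then adding two instances of (3) gives $(u-u')\cdot(w_j-w_{j'})\ge-2\delta^2$. Consequently,
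$$\|u-u'\|_2^2+\|w_j-w_{j'}\|_2^2\le\|(u+w_j)-(u'+w_{j'})\|_2^2+4\delta^2.\tag{4}$$

For each nonempty $J(U,V)$, choose a member $j$ and a point $u\in U$ to which it is relevant. Record the cube containing $u+w_j$. By (4), each cube is recorded by only $O(1)$ pairs $(U,V)$. Only $O(\delta^{-(d-1)})$ cubes meet $[-2,2]^{d-1}$, so the class has $O((\lambda/P)^{(d-1)/2})$ pieces.

Since $d\ge2$, the sum over $\lambda\le B$ is geometric, and there are $O((B/P)^{(d-1)/2})$ pieces in all. Multiplying by the cost $O(mpr^d)$ of one piece proves the lemma. ∎

## 6 Matching Constructions for Soft Attention

The next theorem is a converse to Theorem 1, up to constant factors in $p$ and $B$.

**Theorem 4.** *Fix $c_0,\varepsilon>0$. Let $n$ be sufficiently large, and let $p\ge\log n$ and $B\ge1$ satisfy $W(p,B)\ge c_0n$.*

*(a) PAIRS is $(O(p),O(B))$-recognized at length $n$ by a three-layer ReLU transformer with $H=m=1$. Only its positional embeddings depend on $n,p,B$.*

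*(b) If also $p\ge n^\varepsilon$, then 1DYCK, 2DYCK and each regular language are $(O(p),O(B))$-recognized at length $n$ with $L=O(1)$, $H=m=1$ and general position-wise maps.*

*The constants may depend on $c_0$, $\varepsilon$ and the language.*

For bounded scores, one model can serve all lengths. This matches Corollary 2(a).

**Theorem 5.** *1DYCK, 2DYCK and each regular language are recognized by bounded transformers with margin at least $\exp(-O(\varphi_d(n)))$ as $n\to\infty$. For PAIRS, a bounded ReLU transformer with three layers and one head per layer suffices.*

**Proof Idea.** With bounded scores, a head cannot single out a position. But if its keys and queries lie on grids, it applies a Vandermonde matrix to the values. A second head can invert this matrix, at the price of shrinking the signal. This provides many separate channels, each carrying about $p$ bits. Larger scores allow several grids to operate side by side.

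Let $p\ge\log n$. Consider positive integers $r,s$ and a real number $\beta$ with
$$1\le\beta\le2r,\qquad r\log(2+r/\beta)=O(p),\qquad 2^dr^ds^{d-1}\le n,\qquad s=1\text{ or }\beta=p.\tag{5}$$
A **channel** is a pair $(c,a)\in\{0,\dots,s-1\}^{d-1}\times\{0,\dots,r-1\}^d$. Each position is assigned a writing channel and a reading channel, independently of the input. In a **round**, every position writes an integer in $[0,M]$, where $M=e^{O(p)}$. It then learns the sum of the integers written to its reading channel.

**Lemma 6 (Channel Lemma).** *Assume (5). The following can be achieved with scalar values, input-independent queries and keys, and scores of size $O(\beta s^2)$.*

*(i) For any constant $\kappa$, there is a head whose keys depend only on the writing channel and which has the following property. For all values in $[-1,1]$, the sum of the values in each channel is within $e^{-\kappa p}$ of a fixed linear combination of the head's outputs. The absolute values of the coefficients sum to $e^{O(p)}$.*

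*(ii) Two layers with one head each perform a round, and do so correctly in every $Cp$-run, for a suitable constant $C$.*

*Proof of Theorem 4.* By continuously lowering first $B$ and then $p$, we may assume $W(p,B)=c_0n$. This point is reached before $p=\log n$ and $B=1$, because $n$ is large. If $p$ has to be lowered, then $B=1$ and $p=\Omega(n^{1/(d+1)})$. So the assumption of (b) survives, possibly with a smaller $\varepsilon$. Set
$$r=\Big\lceil\frac p{\log(2+p/B)}\Big\rceil,\qquad s=\big\lceil\sqrt{B/p}\,\big\rceil,\qquad\beta=\min(B,p).$$
There are $\Theta(W/p)=\Theta(n/p)$ channels, and $\beta s^2\le4B$. The conditions (5) hold for large $n$. For the first of them, use $t/\log(2+t)\ge1/2$ with $t=p/\beta\ge1$.

**Recognizing PAIRS.** Group the positions into pairs $(2i-1,2i)$. Give each pair a channel and a place $\nu\in\{1,\dots,O(p)\}$, with distinct places within each channel. Let $\omega_j=2^{-\nu}$ at the odd position of the pair and $\omega_j=-2^{-\nu}$ at the even one. The positional embedding contains the positive and negative parts $\omega_j^\pm$, an indicator $\mathrm{odd}_j$, and the query and key from Lemma 6(i).

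Let $\mathrm{sq}_j$ and $\mathrm{cl}_j$ indicate a square bracket and a closing bracket. The first layer ignores its head and computes
$$v_j=\mathrm{ReLU}(\omega_j^++\mathrm{sq}_j-1)-\mathrm{ReLU}(\omega_j^-+\mathrm{sq}_j-1)=\omega_j\,\mathrm{sq}_j,$$
$$f_j=1-|\mathrm{odd}_j-\mathrm{cl}_j|.$$
The word is in PAIRS exactly when all $f_j$ vanish and the two values in each pair cancel.

The second layer applies the head of Lemma 6(i) to the values $v_j$, with outputs $b_j$. If every pair cancels, then all $b_j$ are zero, because the two positions of a pair share a key. Otherwise, some channel sum is a nonempty signed sum of distinct powers $2^{-\nu}$, and so has magnitude at least $e^{-O(p)}$. For large enough $\kappa$, some $|b_j|$ is then at least $e^{-O(p)}$.

The third layer averages $(|b_j|+f_j)/3$ uniformly. The average is 0 on members and at least $2\gamma$ on nonmembers, for some $\gamma=e^{-O(p)}$. We store $\gamma$ in the embedding of position $n$, and output $\gamma$ minus the average. Alterations of at most $\gamma/2$ do not change the sign. This proves (a).

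**Computing with records.** For (b), let $\ell=\lceil\log n\rceil$, and let $N$ be the least power of two with $N\ge2\lceil n/\ell\rceil$. We work with $N$ records of $O(\ell)$ bits each. A *step* takes a fixed partition of the records into groups of size at most $n^{\varepsilon/2}$, and applies an arbitrary function to each group.

One round performs a step. Spread each record over its own $\Theta(\ell)$ positions, with $O(1)$ bits per position. A group has $O(p)$ bits and there are $O(n)$ bits in total. We can therefore distribute the groups greedily so that each channel receives $O(p)$ bits. Every position writes its bits into binary places reserved for it, and reads the same channel. It then knows its whole group and can compute its new bits. In the same way, $O(1)$ rounds load the input into the records, and one round delivers an answer to position $n$.

Two operations take $O(1)$ steps.

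- *Prefix products.* Suppose the partial products of an associative operation have $O(\ell)$ bits. We compute all prefix products by passing up and down a tree of fan-in $\lfloor n^{\varepsilon/2}\rfloor$, which has constant height.
- *Sorting.* We use columnsort (Leighton, 1985). If $N_1$ is even, $N_2$ divides $N_1$, and $N_1\ge2(N_2-1)^2$, it sorts $N_1N_2$ items in four phases. Each phase sorts fixed disjoint sets of size $N_1$ or $N_1/2$. The phases are separated by fixed permutations, which merely rename our records. For $N=2^k$, take $N_2=2^{\lfloor(k-1)/3\rfloor}$, so that $N_1\le2N^{2/3}$. Constantly many levels of recursion bring the set sizes below $n^{\varepsilon/2}$.

**Recognizing the Dyck languages.** Cut the word into chunks of $\ell$ symbols, padding with blanks. A regular language is recognized by multiplying the transition maps of the chunks.

The *height* of a prefix is its number of opening brackets minus its number of closing brackets. Prefix sums give the height before each chunk. We check that no prefix has negative height and that the final height is zero. This decides 1DYCK.

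For 2DYCK, suppose these checks succeed. The *level* of an opening bracket is the height after it, and that of a closing bracket is the height before it. On each level, opening and closing brackets alternate, and each opening bracket is matched with the next bracket of that level. So the word is in 2DYCK exactly when the brackets of each level form a word of PAIRS.

Let the *band* of level $h$ be $\lfloor h/\ell\rfloor$. The levels of adjacent brackets differ by at most one, so a chunk meets at most two bands. For each band that it meets, create a record containing the band, the chunk's number, its starting height and its symbols. Sort these records by band and then by chunk number, placing unused records last.

For each residue $j$ modulo $\ell$, a record determines a string: the brackets of its chunk whose level lies in its band and is congruent to $j$. In sorted order, these strings list all of level $j$, then all of level $j+\ell$, and so on. Every level has even length, so this concatenation is in PAIRS exactly when each of these levels is.

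Replace each record by the transition maps of its $\ell$ strings in a fixed automaton for PAIRS. These take $O(\ell)$ bits. Their componentwise product decides membership, which proves (b). ∎

### 6.1 Proving the Channel Lemma

Let $K$ be a large constant, chosen last. The constants in the expressions $O(p)$ below do not depend on $K$. Note that $\beta\le2r=O(p)$ and $n\le e^p$.

**Stage 1: Separating the grids.** For $z\in\mathbb R^d$, let $z'$ denote its first $d-1$ coordinates. For $\alpha\in[0,2]^d$ and $\tau\in[1,3]^d$, define
$$k(c,\alpha)=\big(Kc+\alpha',\ \ \alpha_d-Kc\cdot\alpha'-\tfrac12K^2\|c\|_2^2\big),$$
$$q(c,\tau)=\beta\,(\tau'+\tau_dKc,\ \ \tau_d).$$
The resulting scores have size $O(\beta K^2s^2)$. Expanding the product shows that $q(c,\tau)\cdot k(\tilde c,\alpha)$ equals
$$\beta\Big[\tau\cdot\alpha+K(\tilde c-c)\cdot(\tau'-\tau_d\alpha')-\tfrac12\tau_dK^2\|\tilde c-c\|_2^2\Big]$$
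plus the term $\beta(K\tau'\cdot c+\frac12\tau_dK^2\|c\|_2^2)$. That term depends only on the query and cancels in (1).

If $\tilde c=c$, the bracket equals $\tau\cdot\alpha\le6d$. If $\tilde c\ne c$, it is at most $-K$ for large $K$, and in this case $\beta=p$ by (5). So if each position $j$ has key $k(c_j,\alpha_j)$, the output $b$ for the query $q(c,\tau)$ satisfies
$$Zb=\sum_{j:\,c_j=c}e^{\beta\tau\cdot\alpha_j}v_j+E,\qquad|E|\le ne^{-Kp},\qquad0<Z\le e^{O(p)}.\tag{6}$$
The normalizer $Z$ does not depend on the input. If $s=1$, then $E=0$.

**Stage 2: Writing.** A position that writes to $(c,a)$ uses the key $k(c,a/r)$. For each $c$ and each $t\in\{0,\dots,2r-2\}^d$, choose a separate position as the *relay* $(c,t)$. There are enough positions by (5). This relay uses the query $q(c,\mathbf 1+t/r)$, and other positions use the query 0.

Write $\theta=\beta/r^2$, let $|a|$ be the sum of the coordinates of $a$, and let $X_{c,a}$ be the sum of the values in channel $(c,a)$. By (6), the relay's output multiplied by its normalizer is
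$$U_{c,t}=\sum_ae^{\beta|a|/r}e^{\theta t\cdot a}X_{c,a}+E_{c,t}.$$

To invert this, define
$$G(z)=\prod_{0<|h|<r}(z-e^{\theta h}),\qquad\sum_tD_t\,z_1^{t_1}\cdots z_d^{t_d}=G(z_1)\cdots G(z_d),$$
where $h$ ranges over integers. Then $\sum_tD_te^{\theta t\cdot(\tilde a-a)}$ equals $G(1)^d$ if $\tilde a=a$, and vanishes for every other grid point $\tilde a$. Therefore
$$\sum_tD_te^{-\theta t\cdot a}U_{c,t}=G(1)^de^{\beta|a|/r}X_{c,a}+E'.\tag{7}$$

Since $\theta r\le2$, we have $\sum_t|D_t|\le(1+e^2)^{2rd}=e^{O(p)}$, and so $|E'|\le e^{O(p)-Kp}$. Moreover, by (5),
$$|G(1)|=\prod_{h=1}^{r-1}4\sinh^2(\theta h/2)\ge\big(\theta^{r-1}(r-1)!\big)^2\ge\Big(\frac\beta{er}\Big)^{2(r-1)}\ge e^{-O(p)}.$$
Solving (7) for $X_{c,a}$ and taking $K$ large proves (i).

**Stage 3: Reading.** To perform a round, each position writes its integer divided by $M$, as in Stage 2. In the next layer, relay $(c,t)$ uses the key $k(c,t/r)$ and the value
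$$\zeta\,D_t\,e^{-2\beta|t|/r}\,U_{c,t}.$$
Here $\zeta=e^{-O(p)}$ is chosen so that these values lie in $[-1,1]$, even if the previous head outputs were altered by 1. Other positions use the key $k(0,0)$ and the value 0.

A position that reads $(c,a)$ uses the query $q(c,2\cdot\mathbf 1-a/r)$. In (6), the weight of relay $(c,t)$ is then $e^{2\beta|t|/r}e^{-\theta t\cdot a}$. So the main term of (6) is $\zeta$ times the left side of (7).

Multiplying its output by a known number of size $e^{O(p)}$, the reader obtains $X_{c,a}$ with error at most $e^{O(p)-Kp}$. Altering the head outputs by $e^{-Kp}$ adds an error of the same form. For large $K$ the total is below $1/(4M)$, and rounding recovers the integer sum. This proves (ii). ∎

### 6.2 Building One Transformer for All Lengths

We now prove Theorem 5. Take $s=\beta=1$. Keys and queries are then simply $\alpha$ and $\tau$, and (6) and (7) have no error terms. We must remove the dependence on $n$ from the embeddings and from the position-wise maps.

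**Nested grids.** Enumerate the dyadic points of $[0,1)^d$ as $\alpha_1=0,\alpha_2,\dots$ in such a way that, for each power of two $r$, the first $r^d$ points form the grid $\{a/r\}$. Channel number $w$ always has key $\alpha_w$ and reading query $2\cdot\mathbf 1-\alpha_w$.

Position $i$ always uses the query $\mathbf 1+2\alpha_i$ in writing heads and the key $2\alpha_i$ in reading heads. For each $r$, the required relays are then among the first $(2r)^d$ positions. Positions that take no part in a head supply the value 0, so their keys affect only the normalizers.

Divide the positive integers into consecutive intervals $I_1,I_2,\dots$ with
$$|I_w|=2\cdot4^d\big\lceil w^{1/d}\log(w+1)\big\rceil.$$
Given $n$, let $\bar n$ be the least power of two with $\bar n\ge n$. Let $r$ be the least power of two for which $I_1,\dots,I_{r^d}$ cover $1,\dots,\bar n$.

The relays exist at every length. If $r=1$, the only relay is position 1. If $r\ge2$, minimality gives $2n>2\cdot4^d(r/2)^d$, so $n>(2r)^d$.

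For large $n$ we have $n=\Theta(r^{d+1}\log r)$. Put $p=r\log r$, which is $\Theta(\varphi_d(n))$. Then (5) holds, there are $r^d=\Theta(n/p)$ channels, and the intervals in use have length $O(p)$.

**PAIRS.** Assign the pairs in $I_w$ to channel $w$, with places $1,\dots,|I_w|/2$. This assignment does not depend on $n$. Since (7) is exact, the average in the third layer is zero on members and positive on nonmembers, at every length. For large $n$ its positive values are at least $e^{-O(p)}$.

Store half its least positive value at length $n$ in the embedding of position $n$, or $1/2$ if there is no such value. Only the output map reads this coordinate. The result is the required bounded ReLU transformer.

**Embeddings for the other languages.** Use the algorithm of Theorem 4(b) for length $\bar n$, and store its records in the positions in $(\bar n/4,\bar n/2]$. These positions exist because $n>\bar n/2$. Each position stores records for only one value of $\bar n$, so its channels in every round can be listed in an embedding that does not depend on $n$.

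In the loading rounds, the positions of $I_w$ write their symbols to channel $w$. We encode the blank by 0, so absent positions are read as blanks. In the last round, all positions write to and read from channel 1. Idle rounds make the number of rounds the same for all lengths.

Finitely many lengths are too short for this algorithm. The last writing head has all keys equal to 0, so it attends uniformly. At the short lengths we use it to send the entire input, in binary, to position $n$, which looks up the answer.

**Position-wise maps.** Include $1/i$ in the embedding of position $i$. A preliminary layer averages the indicator of the end-of-sequence symbol, which gives $1/n$ to every position. These coordinates and the positional embeddings are copied unchanged through all later layers.

The remaining data $z$ of a position consist of $O(1)$ bits, the value for its next head, and eventually the output $\pm1$. In the $l$-th later layer, the data are updated by a map $F_{l,n,i}(z,b)$ with coordinates in $[-1,1]$. The first of these layers only prepares the first values.

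On the arguments that actually occur, these maps are $\Lambda_n$-Lipschitz in the maximum norm, for some $1\le\Lambda_n\le e^{O(p)}$ when $n$ is large. Indeed, a relay multiplies $b$ by a number of size $e^{O(p)}$. A reader's update depends only on its bits and on an integer, and distinct integers give outputs $b$ at least $e^{-O(p)}$ apart. At the short lengths, any sufficiently large constant serves as $\Lambda_n$.

Put $\rho=1/(n^2\Lambda_n)$, and store $\rho^lz$ in place of $z$ after layer $l$. The attention weights do not depend on the data, so head outputs scale with the values. The update becomes
$$(1/i,\ 1/n,\ z,\ b)\ \longmapsto\ \rho^{\,l}F_{l,n,i}(\rho^{1-l}z,\ \rho^{1-l}b).$$

For fixed $(i,n)$, this map is 1-Lipschitz and bounded by $1/n^2$. For distinct pairs $(i,n)$ and $(i',n')$ with $n\le n'$, the arguments differ by at least $1/(2n^2)$ and the results by at most $2/n^2$. So the map is 4-Lipschitz on the set of all arguments that occur, over all lengths.

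A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extending each coordinate gives one Lipschitz map per layer. The resulting bounded transformer has margin $\rho^{O(1)}=\exp(-O(\varphi_d(n)))$. This proves Theorem 5. ∎

## 7 Discussion

Within the class of bounded dot-product transformers, Hahn's $O(1/n)$ bound for the Dyck languages improves to $\exp(-\Omega(\varphi_d(n)))$, and no argument that uses only the assumptions of this class can improve it further. Theorem 1 is also a bound on accuracy. Below its threshold, either some input is misclassified or a numerical error of size $e^{-p}$ reverses some decision.

The parameters of the architecture play different roles. Depth, head count and value dimension enter Theorem 1 as linear factors, while the dimension of queries and keys enters the exponent. A three-layer ReLU transformer with dimension $d+1$ thus has an asymptotically larger margin on PAIRS than any bounded transformer with dimension $d$.

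Since PAIRS and 2DYCK have the same optimal rate, nesting is not what forces the small margin in unmasked models. Comparing many neighboring symbols already forces it. Under causal masking, our lower bound does use nesting, and we do not claim a matching construction.

Two further questions remain open here. We do not know whether ReLU networks of fixed size can replace the Lipschitz maps in the optimal construction for the full Dyck languages. We also match Theorem 1 for those languages only when $p\ge n^\varepsilon$. Neither restriction applies to PAIRS.

Finally, our bounds are asymptotic and concern worst-case inputs. For head dimensions such as $d=64$, they become restrictive only at lengths far beyond those met in practice.

## 8 Conclusion

For bounded, unmasked dot-product transformers with query and key dimension $d\ge2$, the optimal margin on 1DYCK, 2DYCK and PAIRS is $\exp(-\Theta((n\log^dn)^{1/(d+1)}))$. The lower bound limits the information that a head can carry at a given precision. The constructions show that two heads can transmit a constant fraction of that amount, and that this is enough to match brackets.
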